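# The Number of Dimensions a Graph Encoder Embedding Needs to Detect a Planted Pseudo-clique in a Dense Random Dot Product Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a factor $n^{o(1)}$, how large a randomly placed pseudo-clique must be to leave a trace in the Graph Encoder Embedding (GEE) of an $n$-vertex random dot product graph. We assume that the edge probabilities are bounded below and that the $K$ vertex classes are chosen independently of the contaminated graph. If the pseudo-clique has size $\alpha\le n^{-\varepsilon}\min(\sqrt n,n/K)$, then the embeddings with and without it are asymptotically indistinguishable in total variation, even given the latent positions and unlimited clean data. Conversely, if the classes are balanced and the latent positions are bounded away from the unit sphere, one clean graph permits exact recovery a logarithmic factor above this threshold. The lower bound survives $T$ rounds of adaptive, polynomial-precision edge reweighting when $T\alpha(K+\alpha)\le n^{1-\varepsilon}$. If the edge weights carry Gaussian noise with standard deviation between $n^{-o(1)}$ and $1$, the threshold is $n^{\pm o(1)}\min(\sqrt n,n/D)$ for the best embedding built from $D$ adaptive matrix–vector products.

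## 1 Introduction

Much of network inference begins by replacing a graph with an embedding of its vertices. Whatever is lost at this step is lost to every later analysis, so it is important to know which structures an embedding retains. A standard test case is a clique planted on $\alpha$ of the $n$ vertices. In a dense random graph, exhaustive search finds the clique once $\alpha$ is of order $\log n$, while the known efficient algorithms need $\alpha$ of order $\sqrt n$ [1], [2].

Qi and Lyzinski [3] studied this question for pseudo-cliques in the Random Dot Product Graph (RDPG) [4]. They considered the Adjacency Spectral Embedding (ASE) [5], the Graph Encoder Embedding (GEE) [6], and, experimentally, the Variational Graph Auto-Encoder (VGAE) [7]. Their Theorem 4 shows that a GEE with $K=\Theta(1)$ classes localizes a pseudo-clique of size $\alpha\gg\sqrt{n\log n}$ when a clean graph is available. Their negative results bound the distance between two embeddings, which leaves open whether a better use of the embedding could find much smaller pseudo-cliques. Their experiments also show a marked dependence on the number of classes.

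Herein, we show that the exponent $1/2$ cannot be improved by any use of the embedding until $K$ reaches about $\sqrt n$, and that the threshold is about $n/K$ from there on (Theorems 1 and 2). These results concern the exact GEE of a dense unweighted graph, with labels chosen in advance. For graphs whose weights carry a little Gaussian noise, we show that adaptively chosen labels, or any other adaptive matrix–vector products, give the same trade-off (Theorem 3). In both settings, a pseudo-clique of size $\alpha\le n^{1/2-\varepsilon}$ requires an embedding with about $n/\alpha$ columns.

The closest earlier work is that of Rashtchian, Woodruff, Ye and Zhu [8]. They showed that detecting a planted clique in $G(n,1/2)$ takes between $\widetilde\Omega(n/\alpha^4)$ and $O(n/\alpha)$ matrix–vector products. For the GEE, this rules out $K$ below about $n/\alpha^4$ and says nothing once $\alpha>n^{1/4}$. They also proved a bound of $\widetilde\Omega(n/\alpha)$ for recovering a biclique in a non-symmetric matrix. That proof reveals the planted rows to the algorithm, so it does not extend to undirected graphs. Related lower bounds cover broadcast protocols on directed graphs for $\alpha\le n^{1/4-\varepsilon}$ [9], streaming algorithms with memory below about $n^2/\alpha^4$ [10], and logarithmically many products with a spiked Gaussian matrix [11].

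No argument that only counts measurements can give our result. Indeed, $\widetilde O(n^2/\alpha^2)$ well-chosen entries of the adjacency matrix suffice to detect a clique [12], whereas the embeddings we rule out have as many as $n^{2-\varepsilon}/\alpha$ entries.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $e$ denotes an unordered pair of vertices, and $e\subset S$ means that both lie in $S$. The falling factorial is $(a)_s=a(a-1)\cdots(a-s+1)$. Total variation distance and Kullback–Leibler divergence are written $d_{TV}$ and $\mathrm{KL}$. Logarithms are natural, and $n$ is sufficiently large throughout.

## 2 Limits of pseudo-clique detection in RDPGs

We work in the model of [3].

**Definition 1** (RDPG with a pseudo-clique [3], [4]). Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $X_i$, and suppose that $\mathbf P=\mathbf X\mathbf X^\top$ has entries in $[0,1]$. The *clean graph* $\mathbf A$ has independent edges with probabilities $P_{ij}$. Put $v_i=\sqrt{1-\|X_i\|^2}$. For a set $\mathcal C\subset[n]$ of size $\alpha\ge2$, the *contaminated graph* $\mathbf A^{(c)}$ has independent edges with probabilities
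$$P_{ij}+v_iv_j\mathbf 1\{i,j\in\mathcal C\}.$$

Taking $d=1$ and $X_i=2^{-1/2}$ gives the classical planted clique. In our lower bounds, $\mathcal C$ is uniformly distributed. A procedure may use unlimited computation, the values of $\mathbf X$ and $\alpha$, and any side information independent of $\mathcal C$ and the observed graph, such as further clean graphs. Its *transcript* consists of this side information and everything it observes. We write $\mathbb Q$ and $\mathbb P$ for the laws of the transcript when the observed graph is clean and contaminated, respectively.

### 2.1 Detection via the GEE with many classes

**Definition 2** (GEE [6]). Given labels $\mathbf Y\in[K]^n$ with class sizes $n_k\geq1$, let $W_{jk}=\mathbf 1\{Y_j=k\}/n_k$. Then $\mathrm{GEE}(\mathbf A,\mathbf Y)=\mathbf A\mathbf W\in\mathbb R^{n\times K}$.

Our lower bound also allows the embedding to be recomputed after reweighting the edges.

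**Definition 3.** A *$(K,T)$-encoder of precision $b$* chooses labels $\mathbf Y\in[K]^n$ before seeing the graph. In rounds $t=1,\dots,T$, it chooses an integer matrix $\mathbf H_t\in[-n^b,n^b]^{n\times n}$, which may depend on the transcript so far, and observes $(\mathbf A\circ\mathbf H_t)\mathbf W$.

The ordinary GEE is the case where $T=1$ and $\mathbf H_1$ is the all-ones matrix. Our main result is proven in Appendix 4.1.

**Theorem 1.** *Fix $c_0,\varepsilon,b>0$, and assume that*

*i. $P_{ij}\ge c_0$ for all $i\ne j$;*

*ii. $T\alpha(K+\alpha)\le n^{1-\varepsilon}$.*

*Then every $(K,T)$-encoder of precision $b$ satisfies*
$$d_{TV}(\mathbb P,\mathbb Q)=O\big(\sqrt T\,\alpha^2/n\big)=o(1).$$
*Moreover, any vertex chosen from the transcript lies in $\mathcal C$ with probability $O(\alpha/n)$. The implied constants depend only on $c_0,\varepsilon,b$.*

Thus the embedding does not help, beyond a constant factor, to guess even one pseudo-clique vertex. No balance is required of the classes, and $d$ is arbitrary. A converse is given by the next result, proven in Appendix 4.2 using degrees, as in [2], [3], and a scan statistic of the type used in [13].

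**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Suppose that every class has at most $N$ vertices, that $v_i\ge v_0>0$ for all $i\in\mathcal C$, and that*
$$\alpha\ge c\,\min\big\{v_0^{-2}\sqrt{n\log n},\ v_0^{-4}N\log n\big\}.$$
*Given $\alpha$, $v_0$, $\mathbf Y$, the GEE of the observed graph and the GEE of one independent clean graph, one can test for the pseudo-clique and recover $\mathcal C$ exactly, with error probabilities at most $n^{-2}$.*

Consider a dense RDPG with the $v_i$ bounded below. Take $K=n^{\kappa}$ classes of comparable size and $\alpha=n^{a}$ with $a>0$. By Theorems 1 and 2, the GEE passes from no detection to exact recovery at
$$a=\min(1/2,\ 1-\kappa).$$
The procedure that goes below $\sqrt n$ uses exhaustive search.

With $T$ rounds, an encoder can split every class into $T$ parts, so Theorem 2 applies with $\lceil N/T\rceil$ in place of $N$. Hence, for balanced classes with $K\ge\alpha$, Theorem 1 is tight up to the factor $n^\varepsilon$ for every $T$. The total number of columns $KT$ must be about $n/\alpha$.

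**Remark 1.** Some restriction on the labels is needed, since they could otherwise encode $\mathcal C$. In particular, Theorem 1 does not cover labels obtained by running the Leiden algorithm on the contaminated graph, as in the experiments of [3]. Some density assumption is also needed, since the degrees reveal $\mathcal C$ when $\mathbf X=0$.

**Remark 2.** A product $\mathbf Aw$ with an $O(\log n)$-bit fixed-point vector $w$ takes one round with $K=1$. Theorem 1 therefore also applies to an ASE computed by power iteration in such arithmetic, and to the graph convolutions of a VGAE, as long as the whole computation uses at most $n^{1-\varepsilon}/\alpha^2$ rounds.

### 2.2 Detection via adaptive embeddings of weighted graphs

One may also recompute the labels from the previous embedding, as in [14]. A GEE with $K_t$ new classes amounts to $K_t$ matrix–vector products. For weighted graphs with Gaussian measurement error, we obtain a tight bound for arbitrary adaptive products.

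Let $\mathbf G$ be a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it, independent of everything else. The observed graph is now $\mathbf A+\sigma\mathbf G$ or $\mathbf A^{(c)}+\sigma\mathbf G$. The following is proven in Appendix 4.3.

**Theorem 3.** *Let $\mathbf X$ be arbitrary and $0<\sigma\le1$. Consider any procedure that multiplies the observed matrix by $D\ge1$ adaptively chosen real vectors, and put*
$$\eta=\alpha\log^2 n\left(\frac1{\sigma\sqrt n}+\frac{D}{\sigma^2n}\right).$$
*Then $d_{TV}(\mathbb P,\mathbb Q)=O(\eta)$, and any vertex chosen from the transcript lies in $\mathcal C$ with probability $O(\eta)$. The implied constants are absolute. Conversely, Theorem 2 remains valid in this model.*

Suppose that $\sigma=1/\mathrm{polylog}(n)$, $D\le n$, and the $v_i$ are bounded below. The threshold is then $\min(\sqrt n,n/D)$ up to polylogarithmic factors, and a single GEE with arbitrary balanced labels attains it. When $\sigma=1/\log n$, rounding the entries recovers the unweighted graph with high probability. The information is therefore present in the noisy graph and is lost by embedding it.

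## 3 Conclusion

For dense RDPGs and labels chosen in advance, the exponent in the GEE localization theorem of Qi and Lyzinski is optimal for all $K\le\sqrt n$. Neither clean data nor knowledge of the latent positions can lower it. More classes do help beyond that point, at the rate $n/K$.

One case remains open. For exact products with an unweighted graph, we prove that about $n/\alpha$ columns are needed only when they come from reweightings of a single partition, with $K\ge\alpha$ or $T=n^{o(1)}$. For arbitrary adaptive products of polynomial precision, Theorem 1 gives only $n^{1-\varepsilon}/\alpha^2$. Theorem 3 suggests that $n/\alpha$ is correct there as well.

## 4 Appendix

This appendix contains the proofs. In both lower bounds we condition on the side information and on the procedure's own randomness, so that the procedure is deterministic.

### 4.1 Proof of Theorem 1

We first enlarge the transcript so that the likelihood ratio factors over edges and the posterior law of the graph is sub-Gaussian. We then show that the information revealed cannot concentrate inside any vertex set. This lets us truncate the likelihood ratio so that only forests contribute to its moments.

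Expectations are taken under the clean model unless stated otherwise. We use two martingale inequalities, valid for any filtration $(\mathcal F_r)$. For nonnegative variables $\zeta_r$, not necessarily adapted, and $k\ge1$, the dual Doob inequality [17] states that
$$\Big\|\sum_r\mathbb E[\zeta_r\mid\mathcal F_{r-1}]\Big\|_k\le k\Big\|\sum_r\zeta_r\Big\|_k.\tag{1}$$
If $p\ge2$, $F$ is $\mathcal F_{r-1}$-measurable and $\mathbb E[\xi\mid\mathcal F_{r-1}]=0$, then [18]
$$\|F+\xi\|_p^2\le\|F\|_p^2+(p-1)\|\xi\|_p^2.\tag{2}$$

#### 4.1.1 Splitting the graph into blocks

As in [8], we divide the pairs into sets that each contain at most one planted pair. Our division is adapted to the labels.

Cut the classes into at most $K+2\alpha$ *cells* in total, each of size at most $n/\alpha$. Put $J=\lceil\log n\rceil$. A given cell contains at least $J$ vertices of $\mathcal C$ with probability at most $1/J!$. At a cost of $O(1/n)$ in total variation, we may therefore condition $\mathcal C$ to have at most $J$ vertices in every cell.

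The conditioned set can be generated as follows.

1. Split cell $l$, of size $N_l$, uniformly at random into $J_l=\min(J,N_l)$ *groups* with sizes as equal as possible.
2. Independently draw the counts $a_l=|\mathcal C\cap\text{cell }l|$ from their conditioned law.
3. In cell $l$, choose $a_l$ groups uniformly and take one uniform vertex from each.

By symmetry within cells, this gives the correct law. Each group in cell $l$ has at least $N_l/(2J_l)$ vertices, and $(J_l)_s\ge(J_l/3)^s$ for $s\le J_l$. So, given the groups and the counts, a set $S$ with $s_l\le a_l$ vertices in cell $l$ lies in $\mathcal C$ with probability at most
$$\prod_l\frac{(a_l)_{s_l}}{(J_l)_{s_l}}\Big(\frac{2J_l}{N_l}\Big)^{s_l}\le6^{|S|}\prod_l\frac{(a_l)_{s_l}}{(N_l)_{s_l}}.$$
The last product averages over the counts to the conditioned probability that $S\subset\mathcal C$, which is at most $(1+o(1))(\alpha/n)^{|S|}$.

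From now on fix the groups, and let $\pi$ be the conditional law of $\mathcal C$. We have shown that
$$\pi(S\subset\mathcal C)\le\rho^{|S|}\quad\text{for all }S,\qquad\rho:=7\alpha/n.\tag{3}$$
Let $M\le J(K+2\alpha)$ be the number of groups, and put $\tau=MT\log n$. Assumption ii gives
$$\rho\tau\le n^{-\varepsilon/2},\qquad Tn\rho^2=O(n^{-\varepsilon}).\tag{4}$$

A *block* is the set of pairs joining two given groups, or lying inside one given group. Every set in the support of $\pi$ contains at most one pair from each block.

Write $x=(x_e)$ for the vector of observed edge indicators. In round $t$, we let each block $\beta$ publish the sum
$$\sum_{j:\,ij\in\beta}x_{ij}(\mathbf H_t)_{ij}$$
for every vertex $i$ in its groups. Since the groups refine the classes, these sums determine what the encoder observes. Each vertex has at most $M$ sums per round, and each sum takes at most $3n^{b+1}$ values.

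#### 4.1.2 Keeping the posterior sub-Gaussian

Conditioning on the sums may create strong correlations inside a block. We remove them by publishing more, in the spirit of the measure decompositions of [16]. The next lemma is a restatement of the optimality condition for maximum likelihood mixtures [15].

**Lemma 1.** *Let $x$ have a finitely supported law $\nu$ on a Euclidean space. There is a finitely supported probability measure $w$ such that, if $y$ is drawn from*
$$\kappa(y\mid x)=\frac{w(y)\exp(-\|x-y\|^2/4)}{\Phi(x)},\qquad\Phi(x)=\sum_yw(y)\exp(-\|x-y\|^2/4),\tag{5}$$
*then $\mathbb E[\exp\langle g,x-y\rangle\mid y]\le\exp(\|g\|^2)$ for all $g$. In particular, $\mathbb E[x\mid y]=y$.*

*Proof.* Choose $w$ to maximize $\sum_x\nu(x)\log\Phi(x)$ among probability measures on the convex hull of the support of $\nu$. Compactness and Carathéodory's theorem give a finitely supported maximizer. Perturbing $w$ toward a point mass at $y$ shows that
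$$\Psi(y):=\sum_x\nu(x)\frac{\exp(-\|x-y\|^2/4)}{\Phi(x)}\le1$$
on the hull. This extends to all $y$, because projecting onto the hull does not increase any $\|x-y\|$.

Since $\sum_yw(y)\Psi(y)=1$, we have $\Psi=1$ on the support of $w$. For such $y$, the summands of $\Psi(y)$ are therefore the posterior probabilities. The claimed bound is the inequality $\Psi(y+2g)\le1$. Its first-order expansion at $g=0$ gives the mean. ∎

Within each round, let the blocks take turns in a fixed order. On its turn, block $\beta$ publishes its sums and then a sample $y$ from (5). Here $\nu$ is the clean conditional law of $x_\beta$ given everything published so far. We use the same rules under the contaminated model, which is absolutely continuous with respect to the clean one. It suffices to prove the theorem for this enlarged transcript.

Number the turns $r=1,\dots,R$, where $R\le TM^2\le n^2$. Let $\beta_r$ be the block at turn $r$, let $\mathcal F_r$ be the history through that turn, and put $m_r=\mathbb E[x\mid\mathcal F_r]$. The symbol $\Delta$ denotes an increment in $r$.

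As a function of $x$, the probability of a history is a product over blocks. Hence the blocks are conditionally independent given $\mathcal F_r$, and turn $r$ changes only the conditional law of $x_{\beta_r}$. Lemma 1, together with Hoeffding's lemma for blocks that have not yet had a turn, gives
$$\mathbb E[\exp\langle g,x-m_r\rangle\mid\mathcal F_r]\le\exp(\|g\|^2)\quad\text{for all }g\text{ and }r.\tag{6}$$

#### 4.1.3 Bounding the information inside a vertex set

Put $\delta(e)=\sum_r(\Delta m_r(e))^2$. The pairs inside a set $U$ enter only the sums of vertices in $U$, and these carry $O(\tau|U|)$ bits. The next lemma shows that the extra samples $y$ do not spoil this count.

**Lemma 2.** *There is a constant $c_1=c_1(b)$ such that, for all nonempty $U\subset[n]$ and all $a\ge1$,*
$$\mathbb Q\Big(\sum_{e\subset U}\delta(e)>c_1a\tau|U|\Big)\le n^{-a|U|}.$$

*Proof.* Put $h=a|U|\log n$. Condition the clean joint law of $x$ and the transcript on any event of probability at least $\exp(-h)$. Call the result $\mathbb Q'$, and use primes for quantities computed under it. Then $\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le h$. It suffices to prove that
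$$\Sigma:=\mathbb E'\sum_{e\subset U}\delta(e)=O(\tau|U|+Th),$$
since $Th\le a\tau|U|$, and we could then condition on the event in the lemma to reach a contradiction.

A block's channel (5) depends only on earlier rounds and on its own sums. We may thus regard round $t$ as publishing all the sums $s_t$ and then all the samples $y_t$. The channel for $y_t$ again has the form (5), and $y_t$ is the clean posterior mean of $x$ after round $t$. Put $y_0=\mathbb Ex$.

Let $B$ be the set of pairs inside $U$, and let $d_t=(y_t-y_{t-1})_B$. Then $\Sigma=\sum_t\mathbb E'\|d_t\|^2$. Let $\mathcal G_t$ be generated by $x_{B^c}$ and the first $t$ rounds, and let $\mathcal G_{t-1/2}$ be generated by $\mathcal G_{t-1}$ and $s_t$. Define
$$\mu_t=\mathbb E'[x_B\mid\mathcal G_t],\qquad I=I'(x_B;\text{transcript}\mid x_{B^c}),$$
where $I'$ denotes mutual information.

We use the following consequence of the variational formula for KL. If a law $\nu$ with mean $m$ satisfies $\int\exp\langle g,x-m\rangle\,d\nu\le\exp(\Lambda\|g\|^2/4)$ for all $g$, then every law $\nu'$ with mean $m'$ satisfies $\|m'-m\|^2\le\Lambda\,\mathrm{KL}(\nu'\|\nu)$. The clean law of $x_B$ has $\Lambda=1/2$, so the chain rule gives
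$$\mathbb E'\|\mu_T-(y_0)_B\|^2\le\tfrac12(I+h).\tag{7}$$

Let $y'_t$ be the $\mathbb Q'$-conditional mean of $x_B$ given the first $t$ rounds alone. By (6), $\mathbb E'\|y'_t-(y_t)_B\|^2\le4h$. Also, $(y'_t)$ is a $\mathbb Q'$-martingale. By Jensen's inequality and (7), its expected squared increments sum to at most $\frac12(I+h)$. Hence
$$\Sigma\le\tfrac32(I+h)+24Th.\tag{8}$$

We now bound $I$ by the chain rule. Given $\mathcal G_{t-1}$, only the sums of vertices in $U$ are undetermined. Thus
$$I'(x_B;s_t\mid\mathcal G_{t-1})\le|U|M\log(3n^{b+1}).$$

For the samples, let $\tilde x$ be a copy of $x$ that is $\mathbb Q'$-conditionally independent of $(x,y_t)$ given $\mathcal G_{t-1/2}$. Let $h_t$ be the expected divergence of $\mathbb Q'(y_t\in\cdot\mid x,\mathcal G_{t-1/2})$ from $\kappa(\cdot\mid x)$. The chain rule gives $\sum_th_t\le h$. In the definition of mutual information, replacing the marginal law of $y_t$ by $\kappa(\cdot\mid\tilde x)$ can only increase the value. Therefore
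$$I'(x_B;y_t\mid\mathcal G_{t-1/2})\le h_t+\mathbb E'\log\frac{\kappa(y_t\mid x)}{\kappa(y_t\mid\tilde x)}.$$

The vectors $x$ and $\tilde x$ agree outside $B$. By (5), the logarithm equals
$$\tfrac12\langle x_B-\tilde x_B,d_t\rangle+\phi(x)-\phi(\tilde x)$$
for a $\mathcal G_{t-1/2}$-measurable function $\phi$. The $\phi$ terms cancel in expectation, leaving $\frac12\mathbb E'\langle\mu_t-\mu_{t-1/2},d_t\rangle$. By orthogonality of martingale increments, (7) and (8),
$$\sum_t\tfrac12\mathbb E'\langle\mu_t-\mu_{t-1/2},d_t\rangle\le\tfrac14\big(\tfrac12(I+h)+\Sigma\big)\le\tfrac12(I+h)+6Th.$$

Collecting terms gives $I\le2T|U|M\log(3n^{b+1})+15Th$. Substituting this in (8) completes the proof. ∎

Let $\Theta=\max_{U\neq\emptyset}|U|^{-1}\sum_{e\subset U}\delta(e)$. A union bound gives $\mathbb Q(\Theta>c_1a\tau)\le2n^{1-a}$ for $a\ge2$. Hence $\|\Theta\|_k=O(\tau)$ for each fixed $k$.

Repeatedly remove a vertex whose $\delta$-weighted degree among the remaining vertices is at most $2\Theta$, and orient its remaining pairs away from it. Every vertex then has out-weight at most $2\Theta$. This orientation depends on the whole transcript, so we replace it by a predictable version:
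$$q_r(i\to j)=\sum_{r'\le r}\mathbb E\big[\mathbf 1\{ij\text{ is oriented away from }i\}\,(\Delta m_{r'}(ij))^2\mid\mathcal F_{r'-1}\big].$$
These quantities are $\mathcal F_{r-1}$-measurable and nondecreasing in $r$. The sum $q_r(ij):=q_r(i\to j)+q_r(j\to i)$ is the predictable quadratic variation of $m_r(ij)$. By (1),
$$\Gamma_i:=\sum_{j\ne i}q_R(i\to j)\quad\text{satisfies}\quad\|\Gamma_i\|_k=O(\tau)\text{ for each fixed }k.\tag{9}$$

#### 4.1.4 Bounding the truncated likelihood ratio

For $e=ij$, put $\theta_e=v_iv_j/(P_e(1-P_e))$, with $\theta_e=0$ if $P_e=1$. Define
$$\ell_r(e)=1+\theta_e(m_r(e)-P_e).$$
Since $v_iv_j\le1-P_e$, both $\theta_e$ and $\ell_r(e)$ lie in $[0,1/c_0]$.

Given $\mathcal C=C$, the likelihood ratio of the graph is $\prod_{e\subset C}(1+\theta_e(x_e-P_e))$. These pairs lie in distinct blocks. By conditional independence, the likelihood ratio of $\mathcal F_r$ is therefore $\prod_{e\subset C}\ell_r(e)$.

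Set $p=\lceil10/\varepsilon\rceil$ and $\bar q_r=\min(q_r,1)$. Call $C$ *alive* at turn $r$ if
$$\sum_{j\in C\setminus\{i\}}\bar q_r(i\to j)\le p\quad\text{for every }i\in C.$$

We need a substitute for $\ell_r(e)$ whose $p$-th power is a supermartingale. Define
$$\hat\ell_r(e)=\exp\Big(\sum_{r'\le r}\mathbf 1\{q_{r'}(e)\le1\}\big(\Delta\ell_{r'}(e)-\lambda_0\Delta q_{r'}(e)\big)\Big).$$
The increment $\Delta\ell_r(e)$ is conditionally centered, is bounded by $1/c_0$, and has conditional variance at most $\Delta q_r(e)/c_0^2$. So, for a large enough constant $\lambda_0=\lambda_0(p,c_0)$,
$$\mathbb E\big[(\hat\ell_r(e)/\hat\ell_{r-1}(e))^p\mid\mathcal F_{r-1}\big]\le1.\tag{10}$$

If $q_r(e)\le1$, then $\hat\ell_r(e)=\exp(\ell_r(e)-1-\lambda_0q_r(e))$. Otherwise $\hat\ell_r(e)\ge\exp(-1-\lambda_0)$. In both cases, with $\lambda=\lambda_0+1/c_0$,
$$\max\{\ell_r(ij),\tfrac13\}\le\exp(\ell_r(ij)-1)\le\hat\ell_r(ij)\exp\big(\lambda\bar q_r(i\to j)+\lambda\bar q_r(j\to i)\big).\tag{11}$$

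For $S\subset C$, define
$$L_r^S(C)=\mathbf 1\{C\text{ alive at }r\}\,\exp\Big(-\lambda\sum_{i\in S,\ j\in C\setminus S}\bar q_r(i\to j)\Big)\prod_{e\subset S}\hat\ell_r(e)\prod_{e\subset C,\ e\not\subset S}\ell_r(e),$$
and put
$$F_r^S=\sum_{C\supset S}\pi(C)L_r^S(C).$$
In particular, $F_R^\emptyset$ is a lower bound on the likelihood ratio of the enlarged transcript.

For $u\in C\setminus S$, we claim that
$$L_r^S(C)\le\exp(\lambda p)\,L_r^{S\cup\{u\}}(C).\tag{12}$$
To see this, apply (11) to each pair $iu$ with $i\in S$. The resulting terms $\bar q_r(i\to u)$ cancel against the exponential factor in $L_r^S(C)$. What remains is $L_r^{S\cup\{u\}}(C)$ times $\exp(\lambda\sum_{j\in C\setminus\{u\}}\bar q_r(u\to j))$, and this factor is at most $\exp(\lambda p)$ when $C$ is alive.

The same argument, using the $\frac13$ in (11), gives a variant. If $e\subset C$ and $e\not\subset S$, then
$$\big[L_r^S(C)\text{ with the factor }\ell_r(e)\text{ omitted}\big]\le3\exp(2\lambda p)\,L_r^{S\cup e}(C).\tag{13}$$

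**Lemma 3.** *For all $r$ and $S$, we have $f_r(S):=\|F_r^S\|_p^2\le2(3\rho^2)^{|S|}$.*

*Proof.* The indicator and the exponential factor in $L_r^S(C)$ are $\mathcal F_{r-1}$-measurable and nonincreasing in $r$. At most one of the other factors changes at turn $r$.

If $S$ contains a pair $e\in\beta_r$, then $F_r^S\le F_{r-1}^S\,\hat\ell_r(e)/\hat\ell_{r-1}(e)$. By (10), $f_r(S)\le f_{r-1}(S)$.

Otherwise, substituting $\ell_r(e)=\ell_{r-1}(e)+\theta_e\Delta m_r(e)$ gives
$$F_r^S=\widetilde F_r^S+\xi_r^S,\qquad\xi_r^S=\sum_{e\in\beta_r}g_e\,\Delta m_r(e).\tag{14}$$
Here $\widetilde F_r^S$ and $g_e$ are $\mathcal F_{r-1}$-measurable, and $0\le\widetilde F_r^S\le F_{r-1}^S$. By (13), $0\le g_e\le O(1)F_{r-1}^{S\cup e}$.

We have $\xi_r^S=\mathbb E[\langle g,x-m_{r-1}\rangle\mid\mathcal F_r]$. Jensen's inequality and (6) thus give $\mathbb E[|\xi_r^S|^p\mid\mathcal F_{r-1}]=O(\|g\|^p)$. By the triangle inequality in $L^{p/2}$,
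$$\|\xi_r^S\|_p^2\le O(1)\sum_{e\in\beta_r}f_{r-1}(S\cup e).\tag{15}$$
Using (2), we obtain in both cases, for a constant $c_2\ge1$,
$$f_r(S)\le f_{r-1}(S)+c_2\sum_{e\in\beta_r,\ e\not\subset S}f_{r-1}(S\cup e).$$

By (3), $f_0(S)\le\rho^{2|S|}$. Iterating the recursion therefore gives
$$f_r(S)\le\sum c_2^{\,j}\,\rho^{2|S\cup e_1\cup\dots\cup e_j|}.$$
The sum runs over $j\ge0$, turns $r\ge r_1>\dots>r_j$, and pairs $e_l\in\beta_{r_l}$ such that each $e_l$ has an endpoint outside $S\cup e_1\cup\dots\cup e_{l-1}$.

Consider the terms that add exactly $k$ vertices to $S$, so that $j\le k$. For each $l$, choose a new endpoint of $e_l$, and record at it the other endpoint and the round containing $r_l$. Distinct values of $l$ use distinct vertices. The records determine the term, because a pair and a round determine a turn. Each of the $k$ vertices has at most $T(|S|+k)$ possible records, including the empty one. Hence
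$$f_r(S)\le\rho^{2|S|}\sum_{k\ge0}\frac{n^k}{k!}\big(c_2T\rho^2(|S|+k)\big)^k\le(3\rho^2)^{|S|}\sum_{k\ge0}(3c_2Tn\rho^2)^k,$$
where we used $z^k/k!\le3^z$. By (4), the last sum is at most $2$. ∎

#### 4.1.5 Proof of the desired bounds

Let $\mathcal K=\sum_r(F_{r-1}^\emptyset-\widetilde F_r^\emptyset)$ be the mass removed by truncation. By (14),
$$F_R^\emptyset=1-\mathcal K+\sum_r\xi_r^\emptyset.$$

Suppose that $C$ is alive at turn $r-1$ but not at turn $r$. Then some $i\in C$ has $\sum_{j\in C\setminus\{i\}}\bar q_r(i\to j)>p$. Since $\bar q_r\le1$, the sum of $\prod_{l=1}^p\bar q_r(i\to j_l)$ over distinct $j_1,\dots,j_p\in C\setminus\{i\}$ is at least $1$. Applying (12) to the vertices $i,j_1,\dots,j_p$ yields
$$F_{r-1}^\emptyset-\widetilde F_r^\emptyset\le O(1)\sum_i\Gamma_i^{\,p}\max_{S\ni i,\ |S|=p+1}F_{r-1}^S.$$
The maximum runs over at most $n^p$ sets, so its $L^p$ norm is $O(n\rho^{p+1})$ by Lemma 3. Cauchy–Schwarz, (9) and (4) now give
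$$\mathbb E\mathcal K=O\big(Rn^2(\rho\tau)^p\big)=O(n^{4-p\varepsilon/2})=O(1/n).$$

Each pair belongs to $\beta_r$ for exactly $T$ values of $r$. By orthogonality, (15) and Lemma 3,
$$\mathbb E\Big(\sum_r\xi_r^\emptyset\Big)^2=O(Tn^2\rho^4).$$
The total variation distance for the enlarged transcript is therefore at most
$$\mathbb E(1-F_R^\emptyset)_+=O\big(1/n+\sqrt T\,n\rho^2\big)=O\big(\sqrt T\,\alpha^2/n\big).$$

Finally, let $\hat\imath$ be a vertex chosen from the transcript. Under the contaminated model, $\mathcal C$ fails to be alive at turn $R$ with probability $1-\mathbb EF_R^\emptyset=\mathbb E\mathcal K$. By (12),
$$\Pr(\hat\imath\in\mathcal C)\le\mathbb E\mathcal K+\exp(\lambda p)\,\mathbb E\max_iF_R^{\{i\}}.$$
By (14), $F_R^{\{i\}}\le\rho+\sum_r\xi_r^{\{i\}}$. By (2), (15) and Lemma 3,
$$\Big\|\sum_r\xi_r^{\{i\}}\Big\|_p^2=O\big(T(n\rho^4+n^2\rho^6)\big)=O(\rho^2n^{-\varepsilon}).$$
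Thus $\mathbb E\max_iF_R^{\{i\}}\le\rho+O(\rho\,n^{1/p-\varepsilon/2})=O(\rho)$. All bounds are uniform in the choice of groups, so averaging over the groups proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $\mathbf R$ be the observed matrix minus the independent clean one. Its entries on and above the diagonal are independent. They are sub-Gaussian about their means with an absolute constant, and this remains true with the noise of Section 2.2. The two embeddings determine $\sum_{j:Y_j=k}R_{ij}$ for all $i$ and $k$.

Suppose first that $\alpha\ge cv_0^{-2}\sqrt{n\log n}$. A row sum of $\mathbf R$ has mean at least $(\alpha-1)v_0^2$ at a pseudo-clique vertex, and mean zero otherwise. With probability at least $1-n^{-2}$, all row sums are within $O(\sqrt{n\log n})$ of their means. For large $c$, thresholding at $(\alpha-1)v_0^2/2$ both detects and recovers $\mathcal C$.

Suppose instead that $\alpha\ge cv_0^{-4}N\log n$. For $|S|=\alpha$, let $\overline S$ be the union of the classes meeting $S$, and define
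$$\psi(S)=\sum_{i\in S}\sum_{j\in\overline S}R_{ij}.$$
This is computable from the embeddings. If $|\mathcal C\setminus S|=s\ge1$, then
$$\mathbb E\psi(\mathcal C)-\mathbb E\psi(S)\ge s(\alpha-1)v_0^2.$$
The sets $S\times\overline S$ and $\mathcal C\times\overline{\mathcal C}$ differ in at most $4s\alpha N$ positions. Hoeffding's inequality gives an absolute constant $c'>0$ such that
$$\Pr\big(\psi(S)\ge\psi(\mathcal C)\big)\le\exp(-c's\alpha v_0^4/N)\le n^{-5s},$$
provided $c$ is large. There are at most $n^{2s}$ such sets $S$. Hence $\mathcal C$ is the unique maximizer of $\psi$ with probability at least $1-n^{-2}$.

For testing, compare $\max_S\psi(S)$ with $\alpha(\alpha-1)v_0^2/2$. Each $\psi(S)$ has at most $\alpha^2N$ terms, so it deviates from its mean by this amount with probability at most $n^{-5\alpha}$. A union bound over $S$ controls the clean case, and $S=\mathcal C$ controls the contaminated case. ∎

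### 4.3 Proof of Theorem 3

The converse was proven in Appendix 4.2. For the lower bound, we may assume that $\eta$ is below a small absolute constant. We use Gaussian conditioning and truncated likelihoods, as in [11]. To control the truncation, we apply to the posterior the following result of [20], which builds on [19].

**Spread lemma.** *There is an absolute constant $c_3$ such that the following holds. Let $\nu$ be a probability measure on $\alpha$-subsets of $[n]$, where $\alpha\ge2$, with $\nu\{C:C\supset S\}\le q^{|S|}$ for all $S$. If $c_3q\log\alpha\le\rho'\le1$, then a set containing each vertex independently with probability $\rho'$ includes a member of the support of $\nu$ with probability at least $1/2$.*

#### 4.3.1 Reduction to independent Gaussian observations

Write $\mathbf A^{(c)}=\mathbf A+\mathbf B_{\mathcal C}$. Here $\mathbf B_C$ is the restriction to $C\times C$ of a symmetric $0/1$ matrix $\mathbf B$, and $(\mathbf A,\mathbf B)$ is independent of $\mathcal C$. Such a coupling is obtained by using one uniform variable per pair. We condition on $(\mathbf A,\mathbf B)$ and give both matrices to the procedure.

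We may take the queries $u_1,\dots,u_D$ to be orthonormal. Let $\Pi_t$ project onto the span of the first $t$ of them. By symmetry, $\Pi_{t-1}(\mathbf B_C+\sigma\mathbf G)u_t$ is known from earlier answers. By orthogonal invariance, given the past, $(\mathbf I-\Pi_{t-1})\mathbf Gu_t$ is centered Gaussian with covariance $\mathbf I-\Pi_{t-1}+u_tu_t^\top$.

The new part of the answer can therefore be simulated from
$$y_t=\mathbf B_Cu_t/\sigma+g_t,\qquad g_t\sim N(0,\mathbf I)\text{ independent},$$
by forming $\sigma(\mathbf I-\Pi_{t-1})y_t$ and adding independent $N(0,\sigma^2)$ noise along $u_t$. We treat the added noise as the procedure's own randomness. It now suffices to consider procedures that observe the $y_t$. The clean model has $\mathbf B_C=0$, and expectations below are taken under it.

#### 4.3.2 Bounding the stopped likelihood ratio

In this proof, put $p=\lceil\log n\rceil$ and $\rho=\alpha/n$, and let $\pi$ be uniform on $\alpha$-sets. Define
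$$\mathcal N_t(U)=\sup\Big\{\sum_{i\in U}|z_i|:\ \Pi_tz=z,\ \|z\|\le1\Big\}.$$
This is nondecreasing in both $t$ and $U$, and is determined before $y_t$ is drawn. Call $C$ *alive* at time $t$ if $\mathcal N_t(C)\le\sigma/\sqrt p$. Put
$$h_t(C)=\mathbf 1\{C\text{ alive at }t\}\,\frac{\mathbf B_Cu_t}{\sigma},\qquad L(C)=\exp\sum_t\Big(\langle h_t(C),y_t\rangle-\tfrac12\|h_t(C)\|^2\Big).$$
If $C$ is alive at time $D$, then $L(C)$ is its true likelihood ratio.

The vector $h_t(C)$ is supported on $C$. Applying $\Pi_t$ to any row of $\mathbf B_C$ gives a vector of norm at most $\mathcal N_t(C)$. Hence $\sum_th_t(C)_i^2\le1/p$ for every $i$, and so
$$\sum_t\langle h_t(C),h_t(C')\rangle\le|C\cap C'|/p.$$
Comparing with the exponential martingale of $\sum_lh_t(C_l)$ gives, for any sets $C_1,\dots,C_k$,
$$\mathbb E\prod_{l=1}^kL(C_l)\le\exp\Big(\frac1p\sum_{l<l'}|C_l\cap C_{l'}|\Big).\tag{16}$$

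Let $F^S=\sum_{C\supset S}\pi(C)L(C)$. For $k=p$, the exponent in (16) is at most $\sum_l|C_l\cap\bigcup_{l'<l}C_{l'}|$. For any $U$ with $|U|\le p\alpha$,
$$\sum_{C\supset S}\pi(C)\,3^{|C\cap U|}\le3^{|S|}\sum_{S'\subset U\setminus S}2^{|S'|}\rho^{|S|+|S'|}\le(3\rho)^{|S|}(1+2\rho)^{|U|}\le2(3\rho)^{|S|}.$$
Summing over $C_p,\dots,C_1$ in turn gives $\|F^S\|_p\le2(3\rho)^{|S|}$.

We also have $\mathbb EF^\emptyset=1$. The same computation with $k=2$ gives
$$\mathrm{Var}(F^\emptyset)\le(1+2\rho)^\alpha-1=O(\alpha^2/n).$$

For nonempty $S$, Markov's inequality gives $\mathbb Q(F^S>(150\rho)^{|S|})\le25^{-p|S|}\le n^{-3|S|}$. With probability at least $1-2n^{-2}$, we therefore have
$$F^S\le(150\rho)^{|S|}\quad\text{for all }S\ne\emptyset.\tag{17}$$

#### 4.3.3 Proof of the desired bounds

Define
$$\mathcal K=\sum_{C\text{ not alive at }D}\pi(C)L(C),\qquad\rho'=\frac1{100}\min\Big\{\frac\sigma{\sqrt{pn}},\frac{\sigma^2}{pD}\Big\},\qquad\eta'=\frac{150\,c_3\,\rho\log n}{\rho'}.$$
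Then $\eta'=O(\eta)$, so we may assume $\eta'\le1$. We claim that (17) implies $\mathcal K\le\eta'$.

Fix a transcript satisfying (17), and suppose that $\mathcal K>\eta'$. Normalize $\pi(C)L(C)$ to a probability measure on the sets that are not alive at time $D$. This measure satisfies the hypothesis of the spread lemma with $q=150\rho/\eta'$. Let $U$ contain each vertex independently with probability $\rho'$. With probability at least $1/2$, the set $U$ includes a set that is not alive. By monotonicity,
$$\mathbb E_U\mathcal N_D(U)\ge\frac{\sigma}{2\sqrt p}.$$

On the other hand, let $\epsilon$ be a vector of independent random signs. Symmetrization and the contraction principle give
$$\mathbb E_U\mathcal N_D(U)\le\rho'\sqrt n+2\,\mathbb E_{U,\epsilon}\|\Pi_D(\epsilon\circ\mathbf 1_U)\|\le\rho'\sqrt n+2\sqrt{\rho'D}\le\frac{0.21\,\sigma}{\sqrt p}.$$
This contradiction proves the claim.

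The likelihood ratio of the transcript is at least $F^\emptyset-\mathcal K\ge0$. Therefore
$$d_{TV}(\mathbb P,\mathbb Q)\le\mathbb E(1-F^\emptyset+\mathcal K)_+\le O(\alpha/\sqrt n)+\eta'+2n^{-2}=O(\eta).$$

Under the contaminated model, $\mathcal C$ fails to be alive at time $D$ with probability $\mathbb E(1-F^\emptyset+\mathcal K)=O(\eta)$. So any vertex $\hat\imath$ chosen from the transcript satisfies
$$\Pr(\hat\imath\in\mathcal C)\le O(\eta)+\mathbb E\max_iF^{\{i\}}\le O(\eta)+6n^{1/p}\rho=O(\eta).\qquad∎$$
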